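# Constraint decomposition with the best splitting: a general estimate and a matching example with a partial obstacle

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** For linear elliptic problems, the speed of domain decomposition and multigrid methods is governed by the constant $C_0$ with which a function can be written as a sum of functions from the subspaces [13]. For variational inequalities, Tai [10, 11] introduced methods that also decompose the constraint set, $K=\sum_iK_i$. Each step splits the iterate into parts $R_iu\in K_i$ and improves each part within its own set. His estimate asks for more than the linear theory does: the splitting must be Lipschitz continuous, and the rate depends on its Lipschitz constant $C_1$. We ask how far this estimate can be improved if the splitting may be chosen freely. Can $C_1$ be replaced by the constant $C_0$ for decomposing a single admissible function?

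We consider the finite element obstacle problem for the Laplacian, with the obstacle imposed on any set of nodes, and decompositions of $K$ into closed convex cones with $C_0\ge1$. No splitting can improve on $C_0^2$ by more than a constant factor. We prove that some splitting always achieves

$$C_0^2\Big(1+\frac{|\log h|}{\log(C_0^2|\log h|)}\Big)$$

in place of $C_1^2$. We then construct decompositions for which no splitting, continuous or not, does better. In these examples the dimension is at least two and the obstacle acts on half of the domain. For bounded $C_0$, the worst loss in our class of problems is therefore of exact order $|\log h|/\log|\log h|$. As in [11], all bounds concern the worst reduction of the energy error in one step. The good splitting comes from an existence proof, and we do not claim that it is cheap to compute.

Earlier analyses of constraint decomposition use particular splittings, built from partitions of unity and local minima [3, 10, 11]. In [2] the Lipschitz bound is part of the definition. The subspace correction methods of [1, 6, 12] avoid the splitting by testing each correction against the full constraint. The closest work is that of Park [7], who characterizes the rate of the sequential method for a given splitting. For multigrid in three dimensions, he finds a rate constant of order $h^{-1}$ for Tai's splitting and $h^{-2/3}$ for monotone multigrid. We use his criterion, but optimize over all splittings and allow arbitrary cones. We know of no earlier estimate in terms of $C_0$ for arbitrary cones, and of no earlier example of an unbounded loss against $C_0^2$ for all splittings of an obstacle constraint.

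**2. The algorithms and their rates.** Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral domain with a shape regular quasi-uniform simplicial mesh of size $h$. We assume $L:=\log(1/h)\ge4$. Let $V\subset H_0^1(\Omega)$ be the piecewise linear space, with nodal basis $\{\phi_x\}$ and nodal interpolation $I_h$. For a set $\mathcal C$ of interior nodes, consider

$$\min_{v\in K}F(v),\qquad F(v)=\tfrac12a(v,v)-f(v),\qquad K=\{v\in V:\ v(x)\ge0\ \ \forall x\in\mathcal C\}.\tag{2.1}$$

Here $a(v,w)=\int_\Omega\nabla v\cdot\nabla w$, and the solution is denoted by $u^*$. The problem in [11] is the case where $\mathcal C$ contains all interior nodes. The letters $c,C$ denote positive constants depending only on $\Omega$ and the mesh regularity. We have

$$\|v\|^2:=a(v,v)\ \simeq\ h^{d-2}\sum_{\text{edges }xx'}|v(x)-v(x')|^2.\tag{2.2}$$

In particular, $\|I_h(v-t)^+\|\le C\|v\|$ for all $t\ge0$.

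Assume that $K=\sum_{i=1}^mK_i$, where each $K_i$ is a closed convex cone in a subspace $V_i$. Put $\mathbf K=\prod_iK_i$. For a tuple $\mathbf y$, write $\Sigma\mathbf y=\sum_iy_i$ and $\|\mathbf y\|^2=\sum_i\|y_i\|^2$. For $v\in K$, let $Y(v)$ be the element of $\mathbf K$ of least norm with sum $v$. Let $C_0$ be the least constant such that

$$\|Y(v)\|\le C_0\|v\|\qquad\forall v\in K.\tag{2.3}$$

Let $C_2\in[1,m]$ satisfy $\sum_{i,j}|a(y_i,z_j)|\le C_2\|\mathbf y\|\|\mathbf z\|$ for all $\mathbf y,\mathbf z\in\prod_iV_i$.

A *splitting* is any map $R:K\to\mathbf K$, independent of $f$, with $\Sigma Ru=u$. Its Lipschitz constant $C_1$ may be infinite. Each of the following algorithms maps $u\in K$ to $u^{\rm new}=u+\alpha\sum_ie_i\in K$. The first two are those of [11]. The third is parallel subspace correction [6, 12], which we use for comparison.

**Algorithm 1** *Let $0<\alpha\le1/m$. For all $i$ in parallel, let $e_i$ minimize $F(u+e)$ over $e\in K_i-R_iu$.*

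**Algorithm 2** *Let $0<\alpha\le1$. For $i=1,\dots,m$ in turn, let $e_i$ minimize $F(u+\alpha\sum_{j<i}e_j+e)$ over $e\in K_i-R_iu$.*

**Algorithm 3** *Let $0<\alpha\le1/m$. For all $i$ in parallel, let $e_i$ minimize $F(u+e)$ over $e\in V_i\cap(K-u)$.*

The reduction factors $\rho_1,\rho_2,\rho_3\in[0,1]$ of these algorithms are the suprema of

$$\frac{F(u^{\rm new})-F(u^*)}{F(u)-F(u^*)}$$

over all $f$ and all $u\in K\setminus\{u^*\}$. For $B\ge1$, put

$$\Lambda(B)=B^2\Big(1+\frac{L}{\log(B^2L)}\Big).$$

**Theorem 2.1** *Consider (2.1) with any set $\mathcal C$ and any decomposition into closed convex cones. Let $B\ge\max(1,C_0)$.*

*(a) For every splitting, $1-\rho_1\le4\alpha/C_0^2$ and $1-\rho_2\le4\alpha/C_0^2$.*

*(b) If $K_i=K\cap V_i$ for all $i$, then $c\alpha/B^2\le1-\rho_3\le4\alpha/C_0^2$.*

*(c) There is a splitting for which*

$$1-\rho_1\ge\frac{c\,\alpha}{\Lambda(B)},\qquad 1-\rho_2\ge\frac{c\,\alpha}{C_2^2\,\Lambda(B)}.$$

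**Theorem 2.2** *Let $\Omega=(0,1)^d$, $d\ge2$, carry the standard uniform simplicial mesh with grid spacing $h$. Let $\mathcal C$ consist of the interior nodes with first coordinate at most $1/2$. There is $h_0=h_0(d)>0$ such that, for $h\le h_0$ and $1\le B\le h^{-1/12}$, some decomposition has $C_0\le CB$ and*

$$1-\rho_1\le\frac{C\alpha}{\Lambda(B)},\qquad1-\rho_2\le\frac{C\alpha}{\Lambda(B)},\qquad C_1^2\ge c\,\Lambda(B)$$

*for every splitting and every admissible $\alpha$. The decomposition can be chosen in either of two forms:*

*(i) $K_i=K\cap V_i$, with $m\le4+2\log_2L$ subspaces;*

*(ii) $m=2$ polyhedral cones.*

Form (ii) has $C_2\le2$, so Theorem 2.1(c) is sharp in $B$ and $h$ for both algorithms. Form (i) with $B=1$ separates the two parallel methods: with the same subspaces and the same $\alpha$,

$$1-\rho_1\le C\,\frac{\log L}{L}\,(1-\rho_3)\qquad\text{for every splitting.}$$

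By Theorem 2.1, no decomposition with $K_i=K\cap V_i$ and $C_0\ge1$ gives a gap of larger order for all splittings. If $C_0\ge h^{-\varepsilon}$ with $0<\varepsilon\le1$, the best splitting loses only a factor $C/\varepsilon$.

Parts (a) and (b) are routine. The new statements are part (c) and Theorem 2.2. To prove them, define the cost of removing $w\in V$ from $\mathbf y\in\mathbf K$ by

$$D(\mathbf y,w)=\inf\{\|\mathbf z-\mathbf y\|:\ \mathbf z\in\mathbf K,\ \Sigma\mathbf z=\Sigma\mathbf y-w\}.$$

The infimum is attained when finite. Since $\mathbf K$ is a convex cone, for $t>0$ we have

$$\begin{gathered}D(\mathbf y+\mathbf y',w+w')\le D(\mathbf y,w)+D(\mathbf y',w'),\\ D(t\mathbf y,tw)=tD(\mathbf y,w),\qquad D(\mathbf y,0)=0.\end{gathered}\tag{2.4}$$

The rate is governed by the values $\tau>0$ for which

$$D\big(Ru,\tau(u-v)\big)^2\le\tau\|u-v\|^2\qquad\forall u,v\in K.\tag{2.5}$$

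This is Park's condition [7, (3.32)]. The next lemma is a version of [7, Propositions 3.4 and 3.5] that includes relaxation and the parallel method. We give the proof for completeness.

**Lemma 2.3** *If (2.5) holds, then $1-\rho_1\ge\alpha\tau$ and $1-\rho_2\ge\alpha\tau/C_2^2$. Conversely, (2.5) holds if $4\alpha\tau\le1-\rho_1$ or $4\alpha\tau\le1-\rho_2$.*

*Proof.* Let $u_i=u$ and $\Gamma=1$ for Algorithm 1. Let $u_i=u+\alpha\sum_{j<i}e_j$ and $\Gamma=C_2$ for Algorithm 2. Put $g_i=F'(u_i+e_i)$. Then $g_i(p_i-e_i)\ge0$ for every admissible correction $p_i$, and in particular $g_i(e_i)\le0$. By convexity,

$$\Delta:=F(u)-F(u^{\rm new})\ge\alpha\sum_i\big(F(u_i)-F(u_i+e_i)\big)=\alpha\sum_i\big(\tfrac12\|e_i\|^2-g_i(e_i)\big).\tag{2.6}$$

Condition (2.5) gives admissible corrections with $\Sigma\mathbf p=\tau(u^*-u)$ and $\|\mathbf p\|^2\le\tau\|u^*-u\|^2$. Hence

$$\begin{aligned}\tau\big(F(u)-F(u^*)\big)+\tfrac\tau2\|u^*-u\|^2&=\sum_ia(u_i+e_i-u,p_i)-\sum_ig_i(p_i)\\&\le\tfrac{\Gamma^2}2\|\mathbf e\|^2+\tfrac12\|\mathbf p\|^2-\sum_ig_i(e_i).\end{aligned}$$

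With (2.6), this gives $\tau(F(u)-F(u^*))\le\Gamma^2\Delta/\alpha$, which is the first claim.

For the converse, fix $u,v\in K$. The function $\Phi(p)=\frac12D(Ru,-p)^2$ is proper, convex and lower semicontinuous. Its conjugate is

$$\Phi^*(r)=\sup\{a(r,\Sigma\mathbf p)-\tfrac12\|\mathbf p\|^2:\ \mathbf p\in\mathbf K-Ru\}.$$

Given $r\in V$, run the algorithm from $u$ with $f=a(u+r,\cdot)$. Then $\frac\alpha2\|\mathbf e\|^2\le\Delta\le\alpha\,a(r,\Sigma\mathbf e)$. Taking $\mathbf p=\mathbf e/2$, we get

$$4\alpha\Phi^*(r)\ge\Delta\ge4\alpha\tau\big(F(u)-F(v)\big)=4\alpha\tau\big(a(r,v-u)-\tfrac12\|v-u\|^2\big).$$

Since $\Phi=\Phi^{**}$, it follows that $\Phi(\tau(v-u))\le\frac\tau2\|v-u\|^2$. ∎

*Proof of Theorem 2.1(a) and (b).* For (a), let $\rho$ be $\rho_1$ or $\rho_2$. We may assume $\tau:=(1-\rho)/(4\alpha)>0$. Applying (2.5) to the pair $0,tv$ gives

$$\tau t\|Y(v)\|\le\|R0\|+\sqrt\tau\,t\|v\|.$$

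Letting $t\to\infty$ shows that $C_0^2\le1/\tau$. This uses only the step from $u=0$, where Algorithm 3 agrees with Algorithm 1 with $R0=0$. So it also proves the upper bound in (b).

For the lower bound in (b), put $w=I_h(u-u^*)^+$ and $w'=I_h(u^*-u)^+$. Since $u-w\in K$, we have $u-Y_i(w)\in K$ for each $i$. Thus $\mathbf p=\tau(Y(w')-Y(w))$ is admissible in Algorithm 3 for $\tau\le1$. It has sum $\tau(u^*-u)$, and $\|\mathbf p\|^2\le\tau\|u^*-u\|^2$ for $\tau=c/B^2$. The first half of the proof of Lemma 2.3 now applies with $\Gamma=1$. ∎

**3. A splitting for an arbitrary decomposition.** We need a single decomposition of $u$ from which every possible decrease can be removed cheaply. We obtain it by averaging $Y$ over random nonnegative functions. Put

$$P=\{v\in V:v\ge0\}\subset K,\qquad\ell(v)=\sum_xv(x)\|\phi_x\|,\qquad\mathbf K_\ell=\{\mathbf y\in\mathbf K:\|\mathbf y\|\le C_0\ell(\Sigma\mathbf y)\}.$$

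The closed convex cone $\mathbf K_\ell$ contains $Y(v)$ for all $v\in P$. It serves only to provide compactness. In §3.1 and §3.2, $\mu$ is a probability measure with positive weights $\mu_\omega$ on a finite set, and $|\cdot|_\mu$ is the norm of $L^2(\mu)$.

**3.1. Averaging over a Poisson sample.** The following proof uses two standard tools for Poisson variables, the exponential vectors and the Mecke identity; see [5].

**Lemma 3.1** *Let $\lambda>0$ and $b,w_\omega\in P$. Suppose that $w_\omega\le b$ for all $\omega$, and that $\lambda\int w_\omega(x)^2d\mu\le b(x)^2$ at every node. Then there is $\mathbf y\in\mathbf K_\ell$ with $\Sigma\mathbf y=b$ and*

$$\int D(\mathbf y,w_\omega)^2d\mu\le CC_0^2\Big(\lambda^{-1}\|b\|^2+\int\|w_\omega\|^2d\mu\Big).$$

*Proof.* Put $\eta_\omega(x)=w_\omega(x)/b(x)\in[0,1]$, with value $0$ where $b(x)=0$. Let $\nu_\omega$ be independent Poisson variables with means $\lambda\mu_\omega$. With $0^0=1$, define a bounded random element of $P$ by

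$$v_\nu(x)=b(x)\prod_\omega(1-\eta_\omega(x))^{\nu_\omega}e^{\lambda\mu_\omega\eta_\omega(x)}.$$

Let $\nu+1_\omega$ be $\nu$ with its $\omega$th entry increased by one. The formula $\mathbb E\,t^{\nu_\omega}=e^{\lambda\mu_\omega(t-1)}$ gives

$$\mathbb Ev_\nu=b,\qquad\mathbb Ev_{\nu+1_\omega}=b-w_\omega,\qquad\mathbb E\,v_\nu(x)v_\nu(x')=b(x)b(x')e^{\lambda\langle\eta(x),\eta(x')\rangle_\mu}.\tag{3.1}$$

Fix an edge $xx'$. Write $\beta=b(x)$ and $p=\sqrt\lambda\,\eta(x)$, and define $\beta',p'$ in the same way at $x'$. By hypothesis $|p|_\mu,|p'|_\mu\le1$. In the Hilbert tensor norm we therefore have

$$|\beta p^{\otimes k}-\beta'p'^{\otimes k}|\le|\beta-\beta'|+k\beta'|p-p'|_\mu\le(k+1)|\beta-\beta'|+k|\beta p-\beta'p'|_\mu.$$

Expanding the exponential in (3.1) gives

$$\mathbb E|v_\nu(x)-v_\nu(x')|^2=\sum_{k\ge0}\frac{|\beta p^{\otimes k}-\beta'p'^{\otimes k}|^2}{k!}\le7e\big(|\beta-\beta'|^2+|\beta p-\beta'p'|_\mu^2\big).$$

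Since $\beta p_\omega=\sqrt\lambda\,w_\omega(x)$, summation over the edges and (2.2) yield

$$\mathbb E\|v_\nu\|^2\le C\Big(\|b\|^2+\lambda\int\|w_\omega\|^2d\mu\Big).\tag{3.2}$$

Set $\mathbf y=\mathbb EY(v_\nu)$ and $\mathbf z_\omega=\mathbb EY(v_{\nu+1_\omega})$. These lie in $\mathbf K_\ell$, and their sums are $b$ and $b-w_\omega$. Shifting the Poisson summation index gives $\mathbf z_\omega=\mathbb E[\nu_\omega Y(v_\nu)]/(\lambda\mu_\omega)$. Thus

$$\sqrt{\lambda\mu_\omega}\,(\mathbf z_\omega-\mathbf y)=\mathbb E\Big[\frac{\nu_\omega-\lambda\mu_\omega}{\sqrt{\lambda\mu_\omega}}\,Y(v_\nu)\Big].$$

The scalar random variables on the right are orthonormal. By Bessel's inequality,

$$\lambda\int\|\mathbf z_\omega-\mathbf y\|^2d\mu\le\mathbb E\|Y(v_\nu)\|^2\le C_0^2\,\mathbb E\|v_\nu\|^2,$$

and (3.2) completes the proof. ∎

**3.2. Decomposition into layers.** One value of $\lambda$ need not suit all nodes, so we cut the functions into layers with different values of $\lambda$. The construction is an iterated proximal decomposition in the spirit of [9].

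Fix $q\ge4$ and an integer $J\ge1$. Given $g\ge0$ in $L^2(\mu)$, put $r_{-1}=g$. For $j=0,\dots,J$, let $t_j\ge0$ be the unique solution of $t=q^j\int(r_{j-1}-t)^+d\mu$, and set

$$g_j=\min(r_{j-1},t_j),\qquad r_j=r_{j-1}-g_j,\qquad\beta_j=t_j+q^{j/2}|g_j|_\mu.$$

Then $g=\sum_jg_j+r_J$, all terms are nonnegative, and $\int r_j\,d\mu=q^{-j}t_j$.

**Lemma 3.2** *We have*

$$\sum_j\beta_j\le2\sqrt q\,\max g,\qquad|r_J|_\mu\le q^{-J/2}\max g.\tag{3.3}$$

*If primes denote the same quantities for another function $g'\ge0$, then*

$$\sum_j\big(q^{-j}|\beta_j-\beta_j'|^2+|g_j-g_j'|_\mu^2\big)\le3|g-g'|_\mu^2.\tag{3.4}$$

*Proof.* The equation for $t_j$ implies $t_j\le\max r_{j-1}$. Hence $\max r_j=\max r_{j-1}-t_j$, and $\sum_jt_j\le\max g$. We have $|g_0|_\mu\le t_0$, and for $j\ge1$,

$$q^j|g_j|_\mu^2\le q^jt_j\int r_{j-1}\,d\mu=q\,t_jt_{j-1}.$$

Thus $\sum_j\beta_j\le(2+\sqrt q)\sum_jt_j$. Also $|r_J|_\mu^2\le q^{-J}t_J\max g$. This proves (3.3).

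Next, $g_jr_j=t_jr_j$ and $g_jr_j'\le t_jr_j'$, and the same holds with primed and unprimed quantities exchanged. Therefore

$$\langle g_j-g_j',r_j-r_j'\rangle_\mu\ge(t_j-t_j')\int(r_j-r_j')\,d\mu=q^{-j}|t_j-t_j'|^2.$$

Expanding $|r_{j-1}-r_{j-1}'|_\mu^2$ and summing over $j$, we obtain

$$\sum_j\big(|g_j-g_j'|_\mu^2+2q^{-j}|t_j-t_j'|^2\big)\le|g-g'|_\mu^2.$$

Since $q^{-j}|\beta_j-\beta_j'|^2\le2q^{-j}|t_j-t_j'|^2+2|g_j-g_j'|_\mu^2$, (3.4) follows. ∎

**3.3. One decomposition for all decreases.** We use the minimax theorem [8] in the following form. If a continuous function on a product of finite-dimensional convex sets is convex in the first variable and concave in the second, and the first set is compact, then $\min\sup=\sup\min$.

**Proposition 3.3** *For every $\bar u\in P$ and $q\ge4$, there is $\mathbf y\in\mathbf K$ with $\Sigma\mathbf y=5\sqrt q\,\bar u$ such that*

$$D(\mathbf y,w)\le A\|w\|\quad\text{whenever }0\le w\le\bar u,\qquad A^2=CC_0^2\Big(1+\frac L{\log q}\Big).$$

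*Proof.* The set $\mathcal Y=\{\mathbf y\in\mathbf K_\ell:\Sigma\mathbf y=5\sqrt q\,\bar u\}$ is nonempty, compact and convex. On $\mathcal Y$, each $D(\cdot,w)$ is the distance to a fixed nonempty closed convex set, so its square is continuous and convex. By the minimax theorem and the finite intersection property, it suffices to prove the following. Given a finite set $W$ of nonzero functions between $0$ and $\bar u$, and weights $\mu_w>0$, there is $\mathbf y\in\mathcal Y$ with

$$\sum_{w\in W}\mu_wD(\mathbf y,w)^2\le A^2\sum_{w\in W}\mu_w\|w\|^2.\tag{3.5}$$

Put $\ell_0=\sum_x\|\phi_x\|$. By the inverse and Poincaré inequalities, there is $M=Ch^{-d-1}\ge2$ with $\ell_0\|v\|_\infty\le M\|v\|$ on $V$. Take $J=\lceil4\log M/\log q\rceil$. Then $q^J\ge M^4$ and $J+2\le C(1+L/\log q)$.

Divide $W$ into the classes

$$W_k=\{w\in W:\ M^k\le\|w\|_\infty<M^{k+1}\},\qquad k\in\mathbb Z.$$

Fix a nonempty class, and let $\mu$ be the normalized weights on it. For $w\in W_k$, we have $\ell_0M^{k-1}\le\|w\|$. The truncation $\hat w=I_h(w-M^{k-1})^+$ satisfies $\|\hat w\|\le C\|w\|$ and

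$$\hat w\le\bar u_k:=I_h\big(\min(\bar u,M^{k+1})-M^{k-1}\big)^+.$$

At each node $x$, apply §3.2 to the function $w\mapsto\hat w(x)$ on $W_k$. The values $g_j$, $r_J$ and $\beta_j$ define functions $w_j,r_w,b_{kj}\in P$, with $\hat w=\sum_jw_j+r_w$. By (3.3), $\sum_jb_{kj}\le2\sqrt q\,\bar u_k$.

By the definition of $\beta_j$, Lemma 3.1 applies to the family $\{w_j\}_{w\in W_k}$ with $b=b_{kj}$ and $\lambda=q^j$. It gives $\mathbf y_{kj}\in\mathbf K_\ell$ with sum $b_{kj}$. Using (3.4) on every edge, we get

$$\sum_{j=0}^J\int D(\mathbf y_{kj},w_j)^2d\mu\le CC_0^2\int\|w\|^2d\mu.\tag{3.6}$$

The remaining part $s_w=w-\sum_jw_j=(w-\hat w)+r_w$ lies between $0$ and $\bar u$. We have $\ell(w-\hat w)\le\ell_0M^{k-1}$. By (3.3) and Minkowski's inequality,

$$|\ell(r_w)|_\mu\le\ell_0q^{-J/2}M^{k+1}\le\ell_0M^{k-1}.$$

Put $\mathbf y^0=\sum_x\bar u(x)Y(\phi_x)$. Subtracting $\sum_xs_w(x)Y(\phi_x)$ from it leaves an element of $\mathbf K$. Hence $D(\mathbf y^0,s_w)\le C_0\ell(s_w)$, and

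$$\int D(\mathbf y^0,s_w)^2d\mu\le4C_0^2\int\|w\|^2d\mu.\tag{3.7}$$

We now combine the classes. Since $\sum_{k\in\mathbb Z}\bar u_k=2\bar u$, the function $p=5\sqrt q\,\bar u-\bar u-\sum_{k,j}b_{kj}$ is nonnegative. Therefore

$$\mathbf y=\mathbf y^0+\sum_{k,j}\mathbf y_{kj}+Y(p)\in\mathcal Y.$$

For $w\in W_k$, (2.4) gives

$$D(\mathbf y,w)^2\le(J+2)\Big(D(\mathbf y^0,s_w)^2+\sum_{j=0}^JD(\mathbf y_{kj},w_j)^2\Big).$$

Insert (3.6) and (3.7), multiply by the total weight of $W_k$, and sum over $k$. This proves (3.5). ∎

**3.4. Proof of Theorem 2.1(c).** Take $q=B^2L$ and $\theta=1/(10\sqrt q)$. Given $u\in K$, define $\bar u\in P$ to equal $u$ on $\mathcal C$, and to equal $\max\{\|p\|_\infty:p\in V,\ \|p\|\le\|u\|\}$ at the other interior nodes. Then $u-\bar u\in K$. With $\mathbf y$ from Proposition 3.3, put

$$Ru=\tfrac12Y(u)+\theta\mathbf y+\tfrac12Y(u-\bar u).$$

This lies in $\mathbf K$ and has sum $u$. Let $v\in K$ and $0<\tau\le\theta$.

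If $\|u-v\|\ge\|u\|$, the choice $\mathbf z=Ru-\tau Y(u)+\tau Y(v)$ gives $D(Ru,\tau(u-v))\le3\tau C_0\|u-v\|$.

Otherwise, $w=I_h(u-v)^+$ lies between $0$ and $\bar u$. With $w'=I_h(v-u)^+$, (2.4) gives

$$D(Ru,\tau(u-v))\le\tau D(\mathbf y,w)+\tau\|Y(w')\|\le C\tau(A+C_0)\|u-v\|.$$

In both cases $D(Ru,\tau(u-v))^2\le C\tau^2\Lambda(B)\|u-v\|^2$. Moreover, $\Lambda(B)\ge q/\log q\ge\sqrt q/2$. Thus $\tau=c/\Lambda(B)$ is at most $\theta$ and satisfies (2.5). Lemma 2.3 completes the proof. ∎

**4. A decomposition for which every splitting is slow.** The example rests on an operator of norm at most $\sqrt J$. Every nonnegative vector has a part, carrying almost all of its mass, on which this operator is bounded by an absolute constant. A stable decomposition may discard the small remainder after seeing the vector. A splitting has to choose what to discard before it knows the correction.

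Let $k=2^r$ be the power of two in $[L,2L)$, and let $Q$ be the power of two in $[kB^2L,2kB^2L)$. Put

$$J=\Big\lfloor\frac L{5\log Q}\Big\rfloor,\qquad n=Q^J\le h^{-1/5},\qquad\delta=\frac kQ.$$

Since $Q\le4B^2L^2$ and $B\le h^{-1/12}$, for $h\le h_0$ we have

$$1\le J\le L\le k,\qquad\delta\le\frac1{B^2J},\qquad B^2J\ge c\,\Lambda(B),\qquad kJn^4\le\frac1{3h}.\tag{4.1}$$

**4.1. The operator.** Let $\mathbb F$ be the field with $n$ elements. Let $\pi$ range over the $n^4$ polynomials over $\mathbb F$ of degree at most three, and let $\mathbb E$ now denote the average over $\pi$. For $j=1,\dots,J$, put $\varepsilon_j=Q^{-j}$ and fix a set $E_j\subset\mathbb F$ with $\varepsilon_jn$ elements. Let $\chi_{j\pi}(\omega)$ be $1$ if $\pi(\omega)\in E_j$, and $0$ otherwise. For fixed $j$, the variables $\chi_{j\pi}(\omega)$, $\omega\in\mathbb F$, have mean $\varepsilon_j$. By Lagrange interpolation, any four of them are independent. This is the standard construction of [4].

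Let $X$ be the space of real arrays $p=(p_{j\pi})$, with $|p|^2=\sum_j\mathbb E\,p_{j\pi}^2$. Give $\mathbb R^{\mathbb F}$ the Euclidean norm. Define the mass $\sigma$ and the operator $T:X\to\mathbb R^{\mathbb F}$ by

$$\sigma(p)=\sum_j\sqrt{\varepsilon_j}\,\mathbb E\,p_{j\pi},\qquad(Tp)(\omega)=\sum_j\sqrt{\varepsilon_j}\,\mathbb E\Big[\Big(\frac{\chi_{j\pi}(\omega)}{\varepsilon_j}-1\Big)p_{j\pi}\Big].$$

For $b\in\mathbb R^{\mathbb F}$, put $Z_j(b)=\sum_\omega b_\omega(\chi_{j\pi}(\omega)/\varepsilon_j-1)$. Then $(T^*b)_{j\pi}=\sqrt{\varepsilon_j}Z_j(b)$, and independence gives

$$\mathbb EZ_j(b)^2\le\varepsilon_j^{-1}|b|^2,\qquad\mathbb EZ_j(b)^4\le3\varepsilon_j^{-2}|b|^4+\varepsilon_j^{-3}\sum_\omega b_\omega^4.\tag{4.2}$$

In particular, $\|T\|\le\sqrt J$.

**Lemma 4.1** *For every $p\ge0$ in $X$, there is $\tilde p$ with*

$$0\le\tilde p\le p,\qquad\sigma(\tilde p)\le\sigma(p)/Q,\qquad|T(p-\tilde p)|\le4|p|.$$

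*Proof.* By the minimax theorem, the least value of $|T(p-\tilde p)|$ under the first two conditions is

$$\sup_{|b|\le1,\ S\ge0}\ \min_{0\le\tilde p\le p}\Big\{b\cdot T(p-\tilde p)+S\big(\sigma(\tilde p)-\sigma(p)/Q\big)\Big\}.$$

The inner minimum equals $\sum_j\sqrt{\varepsilon_j}\,\mathbb E[(\min(Z_j(b),S)-S/Q)p_{j\pi}]$. By the Cauchy–Schwarz inequality, it suffices to prove

$$\sum_j\varepsilon_j\,\mathbb EG_j^2\le12,\qquad G_j=\big(\min(Z_j(b),S)-S/Q\big)^+.\tag{4.3}$$

Since $G_j\le S$, the indices with $\varepsilon_jS^2\le1$ contribute at most $2$. At most two indices satisfy $1<\varepsilon_jS^2<Q^2$, and each contributes at most $1$ by (4.2).

Now let $\varepsilon_jS^2\ge Q^2$. Write $b=b'+b''+b'''$, where the three parts contain, respectively, the entries with

$$|b_\omega|>\varepsilon_jS,\qquad\varepsilon_jS/Q<|b_\omega|\le\varepsilon_jS,\qquad|b_\omega|\le\varepsilon_jS/Q.$$

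Let $N_j$ be the number of entries of the first kind. The event that $\chi_{j\pi}(\omega)=1$ for one of them has probability at most $\varepsilon_jN_j$, and on it we use $G_j\le S$. Off this event,

$$|Z_j(b')|\le\sum_\omega|b_\omega'|\le\frac1{\varepsilon_jS}\le\frac S{2Q}.$$

The inequality $(t-s)^+\le t^2/(4s)$, with $s=S/(2Q)$, then gives $G_j\le|Z_j(b'')|+QZ_j(b''')^2/(2S)$. By (4.2),

$$\varepsilon_j\,\mathbb EG_j^2\le(\varepsilon_jS)^2N_j+2|b''|^2+\frac{3Q^2}{2\varepsilon_jS^2}+\frac12\sum_{|b_\omega|\le\varepsilon_jS/Q}b_\omega^2\Big(\frac{Qb_\omega}{\varepsilon_jS}\Big)^2.$$

Sum over these indices $j$. For each fixed $\omega$, the first and last terms give geometric series, with totals at most $2|b|^2$ and $|b|^2$. The vectors $b''$ for different $j$ have disjoint supports, so the second term contributes at most $2$. The third term is a geometric series with sum at most $3$. The total over all indices is at most $2+2+8=12$, which is (4.3). ∎

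**4.2. The subspaces.** By (4.1), we can choose a set $\mathcal A$ of $kJn^4$ constrained nodes of the form $(h,2ih,h,\dots,h)$, and a set $\mathcal B$ of $n$ free nodes of the form $(1-h,2ih,h,\dots,h)$. Their basis functions are $a$-orthogonal. Label $\mathcal A$ by the triples $(s,j,\pi)$ with $s\in\{0,1\}^r$, and label $\mathcal B$ by $\mathbb F$. For $v\in V$, put

$$\xi^s_{j\pi}=(kn^4)^{1/2}\|\phi_x\|v(x)\quad(x\in\mathcal A),\qquad\zeta_\omega=\|\phi_x\|v(x)\quad(x\in\mathcal B),$$

where $x$ is the node with the given label. Thus $\xi$ consists of $k$ elements $\xi^s$ of $X$. We set $|\xi|^2=k^{-1}\sum_s|\xi^s|^2$.

Let $v^\circ$ be $v$ with its values on $\mathcal A\cup\mathcal B$ replaced by zero. Each chosen node is joined by an edge to a boundary node. Hence (2.2) gives $|\xi|+|\zeta|\le C\|v\|$, and so

$$\|v\|^2\simeq|\xi|^2+|\zeta|^2+\|v^\circ\|^2.\tag{4.4}$$

Also, $v\in K$ if and only if $\xi\ge0$ and $v^\circ\in K$.

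Let $H$ range over the $2r$ subsets of $\{0,1\}^r$ obtained by fixing one digit. Write $\bar\xi=k^{-1}\sum_s\xi^s$ and $\xi_H=k^{-1}\sum_{s\in H}\xi^s$. Define

$$\begin{aligned}V_0&=\{v:\ \xi=0\},\\V_1&=\{v:\ v^\circ=0,\ \zeta=BT\bar\xi\},\\V_H&=\{v:\ v^\circ=0,\ \zeta=BT\xi_H,\ \sigma(\bar\xi-\xi_H)=\delta\,\sigma(\xi_H)\}.\end{aligned}$$

Let $K_0,K_1,K_H$ be their intersections with $K$. These $2r+2\le4+2\log_2L$ cones give form (i). Form (ii) consists of the two polyhedral cones $K_0$ and $K'=K_1+\sum_HK_H$.

**4.3. Stability of the decomposition.** We show that in both forms the cones add up to $K$, with $C_0\le CB$. Let $v\in K$. If $\xi=0$, then $v\in K_0$. Otherwise, choose $s^*$ for which $\sigma(\xi^{s^*})$ is largest. Apply Lemma 4.1 to

$$p=k^{-1}\sum_{s\ne s^*}\xi^s,$$

which satisfies $|p|\le|\xi|$ and $\sigma(p)\le\sigma(\xi^{s^*})$. Write $\tilde p=tp$, where $t$ is an array with entries in $[0,1]$ and the product is taken entrywise.

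For $l=1,\dots,r$, let $H_l=\{s:s_l=s_l^*\}$. Let $S_l$ consist of those $s$ whose first digit differing from $s^*$ is the $l$th. The sets $S_l$ partition $\{s\ne s^*\}$, and $S_l\cap H_l=\emptyset$. Put

$$\gamma_l=\frac Q{k\,\sigma(\xi^{s^*})}\sum_{s\in S_l}\sigma(t\xi^s),\qquad\text{so that}\qquad\sum_l\gamma_l=\frac{Q\,\sigma(\tilde p)}{\sigma(\xi^{s^*})}\le1.$$

Consider the $\xi$-coordinates that equal $t\xi^s$ for $s\in S_l$, equal $\gamma_l\xi^{s^*}$ for $s=s^*$, and vanish otherwise. By the choice of $\gamma_l$, they satisfy the mass condition in $V_{H_l}$. They therefore determine an element of $K_{H_l}$, whose $\zeta$-coordinate is $\gamma_lBT\xi^{s^*}/k$. What is left of $\xi$ after removing these $r$ parts is nonnegative. It determines an element of $K_1$, whose $\zeta$-coordinate is

$$BT(p-\tilde p)+\Big(1-\sum_l\gamma_l\Big)BT\xi^{s^*}/k.$$

The $\xi$-coordinates of these $r+1$ elements are nonnegative and add up to $\xi$. Their squared norms thus add up to at most $|\xi|^2$. Moreover,

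$$|T\xi^{s^*}|/k\le\sqrt{J/k}\,|\xi|\le|\xi|,$$

so the norms of their $\zeta$-coordinates add up to at most $5B|\xi|$. Subtracting all these elements from $v$ leaves an element of $K_0$. By (4.4), the resulting decomposition has norm at most $CB\|v\|$, in either form.

**4.4. The lower bound.** Every element of $K'$ satisfies

$$\zeta=BT(\bar\xi-\tilde p)\quad\text{for some }\tilde p\text{ with }0\le\tilde p\le\bar\xi,\quad\sigma(\tilde p)\le\delta\,\sigma(\bar\xi).\tag{4.5}$$

Indeed, this holds with $\tilde p=0$ in $K_1$ and with $\tilde p=\bar\xi-\xi_H$ in $K_H$, and it is preserved under addition.

Define $p^0,p^\omega\in X$ by $p^0_{j\pi}=\varepsilon_j^{-1/2}$ and $p^\omega_{j\pi}=\varepsilon_j^{-1/2}\chi_{j\pi}(\omega)$. Then $0\le p^\omega\le p^0$, and

$$Tp^0=0,\qquad\sigma(p^0)=J,\qquad|p^\omega|^2=J,\qquad(Tp^\omega)(\omega)=\sum_j(1-\varepsilon_j)\ge J/2.$$

Let $u\in K$ have $\xi^s=p^0$ for all $s$, with $\zeta=0$ and $u^\circ=0$. Let $R$ be any splitting, and let $R_0u$ be the component in $K_0$. Applying (4.5) to $u-R_0u\in K'$ gives

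$$\zeta(R_0u)=BT\tilde p,\qquad0\le\tilde p\le p^0,\qquad\sigma(\tilde p)\le\delta J.$$

A nonconstant $\pi$ takes each value at most three times. For such $\pi$, the mean of $\chi_{j\pi}(\omega)/\varepsilon_j-1$ over $\omega$ is at most $2$. The constant polynomials have probability $n^{-3}$, and for them this mean is at most $n$. Since $\sqrt{\varepsilon_j}\,\tilde p_{j\pi}\le1$, we get

$$\frac1n\sum_\omega(T\tilde p)(\omega)\le2\sigma(\tilde p)+Jn^{-2}\le3\delta J.$$

Fix $\omega$ with $(T\tilde p)(\omega)\le3\delta J$. Let $v\in K$ have $\xi^s=p^0-p^\omega$ for all $s$, with $\zeta=0$ and $v^\circ=0$. Then $\|u-v\|^2=J$.

Suppose that (2.5) holds for some $\tau\in(0,1]$. It gives a decomposition $\mathbf z$ of $u+\tau(v-u)$ with $\|\mathbf z-Ru\|^2\le\tau J$. By (4.5) again,

$$\zeta(z_0)=B(\tau Tp^\omega+T\hat p),\qquad\hat p\ge0,\qquad\sigma(\hat p)\le\delta J.$$

The definition of $T$ gives $(T\hat p)(\omega)\ge-\sigma(\hat p)$. Comparing the $\omega$th entries of $\zeta(z_0)$ and $\zeta(R_0u)$, and using (4.4), we obtain

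$$BJ\Big(\frac\tau2-4\delta\Big)\le|\zeta(z_0-R_0u)|\le C\sqrt{\tau J}.$$

Thus either $\tau\le16\delta$ or $BJ\tau/4\le C\sqrt{\tau J}$. By (4.1), both cases give

$$\tau\le\frac C{B^2J}\le\frac C{\Lambda(B)}.\tag{4.6}$$

Since $\Lambda(B)\ge L/\log L$, the right side is less than one for $h\le h_0$.

Let $\rho$ be $\rho_1$ or $\rho_2$; we may assume $\rho<1$. By Lemma 2.3, (2.5) holds with $\tau=\min\{1,(1-\rho)/(4\alpha)\}$. Hence (4.6) gives $1-\rho\le C\alpha/\Lambda(B)$. Finally, if $C_1<\infty$, the choice $\mathbf z=(1-\tau)Ru+\tau Rv$ verifies (2.5) with $\tau=\min(1,C_1^{-2})$. Then (4.6) gives $C_1^2\ge c\Lambda(B)$. This proves Theorem 2.2. ∎

The example uses the free nodes to hold the coordinate $\zeta$, which takes both signs. Theorem 2.1 also applies when every interior node is constrained, but we have not determined whether the factor $L/\log(B^2L)$ is needed in that case.
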